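\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\operatorname{D}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\Ra}{\mathcal{R}^{\mathrm{aff}}}
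\newcommand{\Rc}{\mathcal{R}}
\newcommand{\innp}[1]{\langle #1\rangle}

\begin{document}
\title{\sffamily Bregman circumcenters: optimal worst-case exponents\\
for two-set feasibility with separable distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bregman circumcenters were introduced in order to accelerate projection methods.
We determine how much acceleration is possible for two closed convex sets and the
Bregman distance of $f(x)=\sum_i\varphi(x_i)$, where $\varphi$ is any Legendre
function on $\R$. Methods are deterministic and use $N$ backward Bregman
projections; all other computations are free. The error is the Bregman gap between
the returned points of the two sets, divided by the initial Bregman distance to the
intersection, in the worst case over all dimensions. If
$\D_\varphi(s,t)/\D_\varphi(t,s)$ is unbounded, as for the negative, Fermi--Dirac
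and Burg entropies, then the optimal error is exactly $1/N$, already for affine
subspaces, and alternating projections attain it. Otherwise the optimal error is
$N^{-\min\{a,\,1+2/b\}+o(1)}$, where $1<a\le2\le b<\infty$ are two growth indices
of $\varphi$. This exponent is attained by a method that combines Bregman
circumcenters with a non-explicit perturbation of the projected points.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 90C25, 90C60; Secondary 52A41, 60G42.

\noindent{\bfseries Keywords:} Bregman circumcenter, Bregman projection, convex
feasibility, Legendre function, oracle complexity, martingale.}

\section{Introduction}

Circumcenters can speed up projection and reflection methods considerably; see,
e.g., \cite{BBS}. Ouyang and Wang \cite{OW} asked whether the same can be done with
Bregman distances, and they developed the existence and duality theory of Bregman
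circumcenters for this purpose. Weak convergence of a forward circumcenter method
was then proved in \cite{O}. The benchmark to beat goes back to Bregman \cite{Br}:
among $N$ alternating projections onto two intersecting convex sets, some step has
Bregman length at most $\Delta/N$, where $\Delta$ is the initial Bregman distance
to the intersection. For the Euclidean distance the best possible order is
$\Delta/N^2$. See \cite{X} for recent exact Euclidean results with projection
oracles, and \cite{P} for recent sublinear rates for iterated Bregman projections.

The closest lower bounds that we know concern function values in relatively smooth
minimization. Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB} ruled out
acceleration when the Legendre function is chosen by the adversary, and Aguirre and
Ostrovskii \cite{AO} did so for the negative entropy. In the opposite direction,
\cite{HRX} obtains acceleration under a triangle scaling inequality. These results
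do not settle the feasibility problem. The oracle is different, and the Bregman gap
between two points is in general a nonconvex quantity, measured in a geometry that
moves with the points.

\emph{Our goal is to find, for every function $f(x)=\sum_i\varphi(x_i)$ with
$\varphi$ Legendre, the best dimension-free exponent that a deterministic method
can guarantee from $N$ backward Bregman projections onto two closed convex sets.}

Write $\Rc_N$ for the best guarantee on the ratio of the gap to $\Delta$, and
$\Ra_N$ for its analogue on affine subspaces (Definition~\ref{d:model}). Methods may
form any number of backward or forward Bregman (pseudo-)circumcenters at no cost.
Let $\alpha$ be the symmetry coefficient of $\varphi$, and let $a,b$ be its growth
indices (Definition~\ref{d:ind}). We prove the following.
\begin{itemize}
\item[\textbf{R1:}] If $\alpha=0$, then $\Ra_N=\Rc_N=1/N$ for every $N$
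(Theorem~\ref{t:zero}). This covers every nonquadratic example in \cite{OW}. For
these distances, circumcenters cannot improve the worst-case guarantee of
alternating projections even by a constant factor.
\item[\textbf{R2:}] If $\alpha>0$, there are two separate obstructions. Up to
constants depending on $\varphi$, we have $\Ra_N\gtrsim N^{-a}$ and
$\Rc_N\gtrsim N^{-1-2/b}(1+\ln N)^{-3}$ (Theorems~\ref{t:a} and~\ref{t:b}).
\item[\textbf{R3:}] If $\alpha>0$, these obstructions determine the exponent: a
method based on Bregman circumcenters shows that
$\Rc_N=N^{-\min\{a,1+2/b\}+o(1)}$ (Theorem~\ref{t:up} and
Proposition~\ref{p:cc}).
\end{itemize}
All three statements count projections only. The dimension of our hard instances
grows rapidly with $N$, and we make no claim about the arithmetic cost of the method
in R3.

Both directions use martingales. The lower bounds combine the resisting oracles of
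Nemirovsky and Yudin \cite{NY} with a vertex rounding argument familiar from
discrepancy theory \cite{BF}. The upper bound uses the Haugazeau-type outer
approximations of \cite{BC}. It also uses Burkholder's passage from martingale
inequalities to pathwise inequalities, as developed in \cite{BN} and applied to
algorithm design in \cite{FRS}.

Section~\ref{s:pre} fixes the model, and Section~\ref{s:oracle} constructs the
resisting oracle. Sections~\ref{s:zero}, \ref{s:low} and~\ref{s:up} prove R1, R2
and R3. Section~\ref{s:comp} compares the resulting rates with the Euclidean one,
and Section~\ref{s:end} lists what remains open.

\section{Preliminaries}\label{s:pre}

\subsection*{Notation}
Our standing assumption is that
\[
\boxed{\ \varphi\in\Gamma_0(\R)\text{ is Legendre and }
f(x)=\textstyle\sum_{i=1}^n\varphi(x_i)\text{ on }\R^n.\ }
\]
Thus $\varphi$ is differentiable and strictly convex on the nonempty interval
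$\inte\dom\varphi$, and $|\varphi'|\to\infty$ at its finite endpoints. We write
$\D(x,y)=f(x)-f(y)-\innp{\nabla f(y),x-y}$ if $y\in\inte\dom f$, and
$\D(x,y)=+\infty$ otherwise. The same symbol is used in every dimension, including
$n=1$. The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on
$\varphi$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. A \emph{block} is a set
$\{jT+1,\dots,(j+1)T\}$, where $j\ge0$ is an integer and $T\in\{1,2,4,\dots\}$.

\subsection*{Bregman projections and the oracle model}

\begin{fact}{\rm\cite[Fact~2.5 and Theorem~2.9]{OW}, \cite[Fact~2.4]{O}}\label{f:proj}
Let $C$ be a closed convex set meeting $\inte\dom f$, and let $y\in\inte\dom f$.
Then $\D(\cdot,y)$ has a unique minimizer $\Pro_Cy$ on $C$, the backward Bregman
projection. It is the only $z\in C\cap\inte\dom f$ such that
\[
(\forall c\in C)\quad\innp{\nabla f(y)-\nabla f(z),c-z}\le0,
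\]
with equality if $C$ is affine. Moreover, $\D(c,y)\ge\D(c,z)+\D(z,y)$ for $c\in C$.
\end{fact}

\begin{definition}\label{d:model}
An \emph{instance} consists of a dimension $n$, closed convex sets
$U,V\subseteq\R^n$ with $U\cap V\cap\inte\dom f\ne\varnothing$, and a point
$x_0\in V\cap\inte\dom f$. Put $\Delta:=\min_{z\in U\cap V}\D(z,x_0)$.

A \emph{method with $N$ calls} is a deterministic rule that knows $\varphi$, $n$,
$N$ and $x_0$. At each call it chooses, on the basis of the previous answers, one of
the two sets and a point of $\inte\dom f$, and it receives the projection of that
point onto that set. It then returns a pair $(u,v)$. Its \emph{gap} is
$\min\{\D(u,v),\D(v,u)\}$ if $(u,v)\in U\times V$, and $+\infty$ otherwise.

Let $\Rc_N$ be the infimum of all $\kappa\ge0$ for which some method with $N$ calls
has gap at most $\kappa\Delta$ on every instance. Define $\Ra_N$ in the same way,
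using only instances in which $U$ and $V$ are affine.
\end{definition}

Methods that return a single, possibly infeasible, point are treated in
Corollary~\ref{c:res}.

\begin{lemma}\label{l:map}
We have $\Ra_N\le\Rc_N\le1/N$.
\end{lemma}
\begin{proof}
Let $x_1=\Pro_Ux_0$, $x_2=\Pro_Vx_1$, and so on. Fact~\ref{f:proj} gives
$\sum_{k=1}^N\D(x_k,x_{k-1})\le\Delta$. Return the best consecutive pair.
\end{proof}

\subsection*{Symmetry coefficient and growth indices}
The \emph{symmetry coefficient} of \cite{BBT} (see also \cite{NG}) is
\[
\alpha:=\inf\{\D(s,t)/\D(t,s): s\ne t\text{ in }\inte\dom\varphi\}\in[0,1].
\]
When $\alpha>0$, we put $\Phi(s,r):=\D(s+r,s)+\D(s-r,s)$ for $r\ge0$. This is a
convex increasing function of $r$. The next lemma collects doubling properties of a
standard kind; compare \cite{FM}.

\begin{lemma}\label{l:dbl}
Suppose that $\alpha>0$. Then the following hold.
\begin{enumerate}
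\item $\dom\varphi=\dom\varphi^*=\R$, and
$\tau^{1+1/\alpha}\Phi(s,r)\le\Phi(s,\tau r)\le\tau^{1+\alpha}\Phi(s,r)$ for
$0\le\tau\le1$.
\item $\D(s\pm r,s)\asymp\D(s,s\pm r)\asymp\Phi(s,r)\asymp
r\big(\varphi'(s+r)-\varphi'(s-r)\big)$. If $|s-t|\le r$, then
$\Phi(s,r)\asymp\Phi(t,r)$.
\item $\D(x,y)\lesssim\D(x,z)+\D(z,y)$ for all $x,y,z\in\R^n$.
\item If $0\le r\le\rho$ and $\rho>0$, then
$\frac1{2\rho}\int_{s-\rho}^{s+\rho}\Phi(z,r)\,dz\asymp(r/\rho)^2\,\Phi(s,\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): For either sign, $g(r):=\D(s\pm r,s)$ satisfies
$rg'(r)=\D(s\pm r,s)+\D(s,s\pm r)$. Hence
$(1+\alpha)g(r)\le rg'(r)\le(1+1/\alpha)g(r)$. Integration gives the two
inequalities, for $g$ and thus for $\Phi$. It also shows that $g'$ is bounded on
bounded intervals, so $\dom\varphi$ has no finite endpoint, and that $g$ grows
superlinearly, so $\dom\varphi^*=\R$.

(ii): Let $\omega(J)$ be the increment of $\varphi'$ over an interval $J$. By (i),
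$g'(2r)\lesssim g'(r)$. Thus doubling an interval in either direction multiplies
$\omega$ by at most a constant, and intersecting intervals of comparable lengths
have comparable increments. Now use $g(r)\asymp rg'(r)$.

(iii): It suffices to take $n=1$. With $r=\max\{|x-z|,|z-y|\}$, we have
$\D(x,y)\le\Phi(y,2r)\lesssim\Phi(z,r)\lesssim\D(x,z)+\D(z,y)$.

(iv): By Fubini's theorem, $\int_{s-\rho}^{s+\rho}\omega([z-r,z+r])\,dz$ lies
between $r\omega([s-\rho,s+\rho])$ and $2r\omega([s-2\rho,s+2\rho])$. Apply (ii).
\end{proof}

\begin{definition}\label{d:ind}
Suppose that $\alpha>0$. The \emph{lower index} $a$ is the supremum of all $p$, and
the \emph{upper index} $b$ is the infimum of all $q$, for which there is a constant
$C$ with, respectively,
\[
\Phi(s,\tau r)\le C\tau^p\Phi(s,r),\qquad
\Phi(s,\tau r)\ge C^{-1}\tau^q\Phi(s,r)\qquad(s\in\R,\ r>0,\ 0<\tau\le1).
\]
\end{definition}

Lemma~\ref{l:dbl}(i), (ii) and (iv) give $1+\alpha\le a\le2\le b\le1+1/\alpha$.
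Moreover,
\begin{equation}\label{e:ext}
\sup_{s,r}\frac{\Phi(s,\tau r)}{\Phi(s,r)}\ge\tau^a\quad\text{and}\quad
\inf_{s,r}\frac{\Phi(s,\tau r)}{\Phi(s,r)}\le\tau^b\qquad(0<\tau\le1).
\end{equation}
Indeed, suppose that for some $\tau<1$ the supremum equals $\tau^p$ with $p>a$.
Iterating, and using monotonicity between consecutive powers of $\tau$, we find that
$p$ is allowed in Definition~\ref{d:ind}, a contradiction. The infimum is treated in
the same way.

\section{A resisting oracle built from martingales}\label{s:oracle}

The first lemma lets the coordinates of a long vector follow the paths of a given
martingale, while each increment stays orthogonal to prescribed vectors.

\begin{lemma}\label{l:sim}
Let $(Y_k)_{k=0}^N$ be an $\R^l$-valued martingale on a finite filtered probability
space $\Omega$, and let $Q$ be the convex hull of its values. There is a constant $C$
such that, for every $n$, one can choose $X_0,\dots,X_N\in Q^n$ successively with
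the following properties.
\begin{enumerate}
\item Each of the $l$ components of $X_k-X_{k-1}$ is orthogonal to $N$ vectors of
$\R^n$, which may be prescribed arbitrarily after $X_{k-1}$ has been chosen.
\item There are disjoint sets $G_\omega\subseteq\{1,\dots,n\}$, $\omega\in\Omega$,
such that $\big||G_\omega|-n\Prob(\omega)\big|\le C$ and $X_{k,i}=Y_k(\omega)$ for
all $k$ and all $i\in G_\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that the atoms at time $N$ are the points of $\Omega$. Give each atom
$A$ at time $0$ its own set of $\lfloor n\Prob(A)\rfloor$ indices, and let $X_{0,i}$
be the value of $Y_0$ on $A$ for these indices. Give the remaining indices any value
in $Q$ and \emph{freeze} them; a frozen coordinate never changes again.

Consider an atom at time $k-1$ with index set $G$. Suppose that it splits into $r$
atoms, with conditional probabilities $p_j$ and increments $e_j\in\R^l$. Consider
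the polytope of nonnegative arrays $(\theta_{ij})_{i\in G,\,j\le r}$ satisfying
\[
\sum_j\theta_{ij}=1\ \ (i\in G),\qquad\sum_i\theta_{ij}=p_j|G|\ \ (j\le r),\qquad
\sum_{i,j}\nu_i\theta_{ij}e_j=0\ \ \text{for each prescribed }\nu .
\]
It contains the array $\theta_{ij}=p_j$, because $\sum_jp_je_j=0$. A vertex has at
most $|G|+r+lN$ nonzero entries, so all but at most $r+lN$ of its rows are standard
unit vectors. Take a vertex and put $X_{k,i}:=X_{k-1,i}+\sum_j\theta_{ij}e_j\in Q$.
Assign $i$ to the $j$th new atom if $\theta_{ij}=1$, and freeze the unassigned
indices. This gives (i). The $j$th atom receives $p_j|G|$ indices up to an error of
$r+lN$, and (ii) follows by induction.
\end{proof}

We now describe the oracle. Fix a method with $N$ calls, let $n>3N+3$, and let
$\hull$ denote either $\aff$ or $\conv$. Start with $x_0=c_0\in\inte\dom f$,
$U_0=\varnothing$ and $V_0=\{c_0\}$. At call $k$, after seeing the query point
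$y_k$, choose $c_k,c_k'\in\inte\dom f$ such that
\begin{equation}\label{e:orth}
c_k-c_{k-1}\ \text{ and }\ c_k'-c_{k-1}\ \text{ are orthogonal to }\
\nu_1,\dots,\nu_{k-1}.
\end{equation}
Put $W_k:=\hull(U_{k-1}\cup\{c_k\})$ if the call is to $U$, and
$W_k:=\hull(V_{k-1}\cup\{c_k,c_k'\})$ if it is to $V$. Answer
$z_k:=\Pro_{W_k}y_k$, and put $\nu_k:=\nabla f(y_k)-\nabla f(z_k)$. For a call to
$U$, set $U_k:=\hull(U_{k-1}\cup\{z_k\})$ and $V_k:=V_{k-1}$. For a call to $V$,
exchange the roles of the two sets in this update.

\begin{lemma}\label{l:oracle}
There is an instance on which the method receives exactly these answers, such that
$\Delta\le\D(c_N,c_0)+1$ and the returned pair lies in $U\times V$ only if it lies
in $U_N\times V_N$. The sets $U,V$ are affine if $\hull=\aff$, and they are
polytopes if $\hull=\conv$.
\end{lemma}
\begin{proof}
Choose $e\ne0$ orthogonal to all $c_k,c_k',\nu_k$ and to the two returned points.
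Take it so small that $z:=c_N+e\in\inte\dom f$ and $\D(z,c_0)\le\D(c_N,c_0)+1$.
Put $U:=\hull(U_N\cup\{z\})$ and $V:=\hull(V_N\cup\{z\})$. Then
$U\cap e^\perp=U_N$ and $V\cap e^\perp=V_N$, which proves the claim about the
returned pair.

Let $H_k:=\{x:\innp{\nu_k,x-z_k}\le0\}$, with equality in place of the inequality
if $\hull=\aff$. By Fact~\ref{f:proj}, $H_k\supseteq W_k\ni c_k$. By
\eqref{e:orth}, $H_k$ therefore contains $z$ and all $c_j,c_j'$ with $j>k$. By
induction it contains all later answers for the set queried at call $k$, and hence
that whole set. This set contains $z_k$, so Fact~\ref{f:proj} shows that $z_k$ is
the true projection of $y_k$.
\end{proof}

Call $\lambda,\mu\in\R^{N+1}$ a \emph{disjoint pair} if
$\sum_{k=0}^N\lambda_k=\sum_{k=0}^N\mu_k=1$ and $\lambda_k\mu_k=0$ for every $k$.
Write $\lambda Y:=\sum_k\lambda_kY_k$.

\begin{corollary}\label{c:mart}
Let $(Y_k)_{k=0}^N$ be a martingale on a finite probability space, with values in
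$\inte\dom\varphi$. Let $g:\R^2\to[0,+\infty]$ and $\kappa>0$ satisfy
\[
\inf\{\E\,g(\lambda Y,\mu Y):(\lambda,\mu)\text{ a disjoint pair}\}
>\kappa\,\E\D(Y_N,Y_0).
\]
Then every method with $N$ calls has an affine instance on which either
$(u,v)\notin U\times V$, or both $\sum_ig(u_i,v_i)$ and $\sum_ig(v_i,u_i)$ exceed
$\kappa\Delta$.
\end{corollary}
\begin{proof}
Use Lemma~\ref{l:oracle} with $\hull=\aff$ and $c_k=c_k'=X_k$ from
Lemma~\ref{l:sim}. Each $c_k$ is used for only one of the two sets. Hence a feasible
output has the form $u=\sum\lambda_kc_k$, $v=\sum\mu_kc_k$ for a disjoint pair.
Since $g\ge0$, both sums are at least $n-O(1)$ times the infimum. On the other hand,
$\Delta\le n\,\E\D(Y_N,Y_0)+O(1)$, because $\D$ is bounded on $Q\times Q$. Take $n$
large.
\end{proof}

\section{Bregman distances that admit no acceleration}\label{s:zero}
In this section we assume that
\[
\boxed{\ \alpha=0.\ }
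\]

\subsection*{Reduction to the entropy}
Every such $f$ is close to a multiple of the entropy along a suitable segment.

\begin{lemma}\label{l:ent}
Let $\eta>0$. There are reals $s,h_1,\dots,h_l$ with
$s+h_i[0,1]\subseteq\inte\dom\varphi$, a constant $c>0$ and an affine function
$\ell$ such that $\psi(r):=\ell(r)+c\sum_{i=1}^l\varphi(s+h_ir)$ satisfies
$|\psi(r)-r\ln r|\le\eta$ on $[0,1]$.
\end{lemma}
\begin{proof}
Choose $s\ne t$ in $\inte\dom\varphi$ with $\D(s,t)\le\frac\eta3\D(t,s)$, and put
\[
g(r):=\frac{\D(s+r(t-s),s)}{\D(s,t)+\D(t,s)}\qquad(0\le r\le1).
\]
Then $g$ is convex, $g(0)=g'(0)=0$, $g'(1)=1$ and $g(1)\ge1-\eta/3$. Hence
$0\le r-g(r)\le\eta/3$. Choose $\beta\in\left]0,1\right[$ with
$g(\beta)/\beta\le\eta/3$, and let
$G(r):=\int_1^{1/\beta}g(r/x)\,dx$. For $r>0$ this equals
$r\int_{\beta r}^rg(y)y^{-2}\,dy$, so
\[
G(r)-rG(1)-r\ln r=r\int_{\beta r}^{\beta}\frac{g(y)}{y^2}\,dy
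+r\int_r^1\frac{y-g(y)}{y^2}\,dy .
\]
Both terms on the right lie in $[0,\eta/3]$. Finally, approximate the integral
defining $G$ by an equally spaced Riemann sum, to within $\eta/3$ uniformly in $r$.
\end{proof}

Bregman distances are not stable under uniform approximation, so we use Jensen gaps.
For $\psi\in\Gamma_0(\R)$ and $0<\theta\le\frac12$, put
\[
J_\psi(p,q):=\theta^{-1}\big(\theta\psi(p)+(1-\theta)\psi(q)
-\psi(\theta p+(1-\theta)q)\big)\ge0
\]
on $(\dom\psi)^2$, and $J_\psi:=+\infty$ elsewhere. The gradient inequality at $q$
gives $J_\varphi\le\D$. Since $\psi'$ is monotone, $J_\psi(p,q)$ does not increase
when either argument moves towards the other. In particular, it does not increase
when both arguments are clipped to a compact subinterval of $\dom\psi$. Let $J$
denote the Jensen gap of $r\ln r$. It is positively homogeneous.

\begin{lemma}\label{l:jen}
Let $L:=\ln\frac{1+\theta}{2\theta}$. Then
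$J(p,q)\ge Lp+\frac25q-\theta^{-1}\min\{p,q\}$ for all $p,q\ge0$.
\end{lemma}
\begin{proof}
We may assume that $w:=\theta p+(1-\theta)q>0$. Put $k:=(1-\theta)/\theta\ge1$ and
$d(p,w):=p\ln(p/w)-p+w$. Then $J(p,q)=d(p,w)+k\,d(q,w)$, and
$d(p,w)\ge p\ln x-(x-1)w$ for every $x>0$. Apply this to the two terms with
$x=1+k/2$ and $x=1/2$, and then with $x=1/2$ and $x=1+1/(2k)$. We obtain
\[
J(p,q)\ge Lp-kq\ln2\quad\text{and}\quad
J(p,q)\ge kq\ln\big(1+\tfrac1{2k}\big)-p\ln2\ge\tfrac25q-p\ln2 .
\]
If $q\le p$, use the first bound and $\frac25+k\ln2\le1/\theta$. If $p\le q$, use
the second bound and $L+\ln2=\ln(1+1/\theta)\le1/\theta$.
\end{proof}

\subsection*{Optimality of alternating projections}

\begin{theorem}\label{t:zero}
Suppose that $\alpha=0$. Then $\Ra_N=\Rc_N=1/N$ for every $N\ge1$.
\end{theorem}
\begin{proof}
Fix $\theta\in\left]0,\frac12\right]$ and put $K:=5/\theta$. We use the classical
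all-or-nothing martingale. Let $y_0:=K^{-N-1}$, and at each step let
$y_k=Ky_{k-1}$ with probability $1/K$ and $y_k=0$ otherwise. Then
\begin{equation}\label{e:cost}
\E\,y_N\ln y_N-y_0\ln y_0=y_0N\ln K .
\end{equation}
The last nonzero term is $y_j$ with probability $\omega_jK^{-j}$, where
$\omega_j=1-1/K$ for $j<N$ and $\omega_N=1$.

Let $(\lambda,\mu)$ be a disjoint pair. On the $j$th of these events,
$\lambda y=y_0K^jp_j$ and $\mu y=y_0K^jq_j$, where
\[
p_{-1}=q_{-1}=0,\qquad p_j=\lambda_j+p_{j-1}/K,\qquad q_j=\mu_j+q_{j-1}/K .
\]
Since $\E\,\lambda y=y_0$, we have $\sum_j\omega_jp_j=1$. Let
$\bar p_j,\bar q_j$ be these numbers clipped to $[0,K]$. Let $j^*$ be the first $j$
with $\max\{p_j,q_j\}>K$, or $j^*:=N$ if there is none. Put
$P:=\sum_{j\le j^*}\bar p_j$ and $Q:=\sum_{j\le j^*}\bar q_j$. In either case,
$P\ge1$ or $Q\ge K$.

For each $j\le j^*$, one of $\lambda_j,\mu_j$ vanishes, and
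$\max\{p_{j-1},q_{j-1}\}\le K$. Therefore
$\min\{\bar p_j,\bar q_j\}\le(\bar p_{j-1}+\bar q_{j-1})/K$. By
Lemma~\ref{l:jen} and $\frac25<L\le K/5$,
\[
\sum_{j\le j^*}J(\bar p_j,\bar q_j)\ge LP+\tfrac25Q-\tfrac15(P+Q)\ge L-\tfrac15 .
\]
Take $\psi$ from Lemma~\ref{l:ent}. On the $j$th event, clip $\lambda y$ and
$\mu y$ to $[0,y_0K^{j+1}]\subseteq[0,1]$. Since $|J_\psi-J|\le2\eta/\theta$ on
$[0,1]^2$, we get
\begin{equation}\label{e:sep}
\E J_\psi(\lambda y,\mu y)\ge y_0(1-1/K)(L-\tfrac15)-2\eta/\theta .
\end{equation}

Now let $Y_k:=s+h_iy_k$, where $i$ is uniform on $\{1,\dots,l\}$ and independent
of $(y_k)$. This is a martingale, and
\[
cl\,\E J_\varphi(\lambda Y,\mu Y)=\E J_\psi(\lambda y,\mu y),\qquad
cl\,\E\D(Y_N,Y_0)=\E\psi(y_N)-\psi(y_0).
\]
By \eqref{e:cost} and \eqref{e:sep} with $\eta$ small, Corollary~\ref{c:mart}
applies to $g=J_\varphi$ and any positive
\begin{equation}\label{e:kappa}
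\kappa<\frac{(1-\theta/5)\big(\ln\frac{1+\theta}{2\theta}-\frac15\big)}
{N\ln(5/\theta)} .
\end{equation}
Since $J_\varphi\le\D$, it follows that $\Ra_N\ge\kappa$. The right side of
\eqref{e:kappa} tends to $1/N$ as $\theta\downarrow0$. Lemma~\ref{l:map} completes
the proof.
\end{proof}

\section{Two obstructions to faster rates}\label{s:low}
In this section we assume that
\[
\boxed{\ \alpha>0.\ }
\]

\subsection*{The lower index}

\begin{theorem}\label{t:a}
Suppose that $\alpha>0$. Then $\Ra_N\gtrsim N^{-a}$.
\end{theorem}
\begin{proof}
Fix $s\in\R$ and $r>0$. Let $j$ be uniform on $\{1,\dots,N\}$, and let
$\epsilon,\epsilon'$ be uniform signs, all independent. Put $Y_k:=s$ for $k<j$,
$Y_j:=s+r\epsilon$, and $Y_k:=s+r\epsilon(1+\epsilon')$ for $k>j$. This is a
martingale, with $j$ known at time $0$, and $\E\D(Y_N,Y_0)\lesssim\Phi(s,r)$.

Let $(\lambda,\mu)$ be a disjoint pair. If $\epsilon'=-1$, then
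$\lambda Y=s+r\epsilon\lambda_j$ and $\mu Y=s+r\epsilon\mu_j$, and one of these
equals $s$. Also $\sum_{j\ge1}(|\lambda_j|+|\mu_j|)\ge1$, because
$\lambda_0\mu_0=0$. By Lemma~\ref{l:dbl}(ii) and convexity,
\[
\E\D(\lambda Y,\mu Y)\gtrsim\frac1N\sum_{j=1}^N
\Phi\big(s,r(|\lambda_j|+|\mu_j|)\big)\ge\Phi(s,r/N).
\]
Apply Corollary~\ref{c:mart} and \eqref{e:ext}.
\end{proof}

\subsection*{The upper index}
The second construction adds noise to the answers for $V$. The noise is placed where
$\varphi$ is flat, so that it costs little. The affected coordinates later move to
places where $\varphi$ has average curvature, and there the noise is expensive even
after averaging.

\begin{theorem}\label{t:b}
Suppose that $\alpha>0$. Then $\Rc_N\gtrsim N^{-1-2/b}(1+\ln N)^{-3}$. The hard
instances can be taken to be polytopes.
\end{theorem}
\begin{proof}
\emph{Step 1: the martingale.} Put $m:=1+\lfloor\log_2N\rfloor$. Let $T\le N$ be a
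power of two. By \eqref{e:ext} and continuity, there are $s,d,r$, depending on $T$,
such that
\begin{equation}\label{e:sdr}
\Phi(s,r)=T\,\Phi(s,d),\qquad0<(2T)^{-1/b}\,r\le d\le r .
\end{equation}
For $T=1$ this forces $d=r$. Let $\xi,\zeta$ be uniform on $[-1,1]$, and let
$\epsilon_1,\dots,\epsilon_N$ be uniform signs, all independent. We define a
martingale $(Y_k)$ and martingale differences $(S_k)$ as a mixture of the following
\emph{types}. The number $L\ge1$ is chosen in Step~2.
\begin{itemize}
\item For $j\in\{1,\dots,N\}$, type $j$ has weight $L/\Phi(0,1)$, and
$Y_k=\xi+\zeta\mathbf1_{k\ge j}$, $S_k=0$.
\item For a block $I\subseteq\{1,\dots,N\}$ of size $T$, type $I$ has weight
$1/\Phi(s,d)$, and $Y_k=s+d\xi+r\zeta\mathbf1_{k>\max I}$,
$S_k=d\epsilon_k\mathbf1_{k\in I}$.
\end{itemize}
The type is drawn with probability proportional to its weight. The type and $\xi$
are known at time $0$, and each other variable is revealed when it first appears.
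Write $[g]$ for the sum, over all types, of the weight times the expectation of $g$
on that type.

Replace $\xi,\zeta$ by uniform variables on a fine symmetric grid, and apply
Lemma~\ref{l:sim} to $(Y_k,S_1+\dots+S_k)$. At call $k$, prescribe the vectors
$\nu_1,\dots,\nu_{k-1},\nabla f(y_k)$. Let $c_k\in\R^n$ be the first component of
$X_k$. Let $e_k:=c_k-c_{k-1}$, and denote the increment of the second component
again by $S_k$. Use Lemma~\ref{l:oracle} with $\hull=\conv$ and
\[
c_k':=c_{k-1}+\tfrac12e_k+S_k .
\]
Multiply all sums over coordinates, including $\Delta$ and the gap, by the total
weight divided by $n$. Every summand below depends continuously on $(\xi,\zeta)$
and on finitely many convex coefficients. Fix $\eta>0$. Choosing first the grid and
then $n$, we can ensure that each normalized sum is within $\eta$ of the
corresponding value $[\,\cdot\,]$ for continuous $\xi,\zeta$, uniformly in those
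coefficients. By Lemma~\ref{l:dbl} and \eqref{e:sdr},
\begin{equation}\label{e:Delta}
\Delta\lesssim LN+\sum_I|I|\le(L+m)N .
\end{equation}

\emph{Step 2: the method cannot avoid the noise.} Suppose that call $k$ is to $V$.
Write $z_k=(1-\theta-\tau)w_0+\theta c_k'+\tau c_k$ as a convex combination with
$w_0\in V_{k-1}$. Then
\[
z_k=w+te_k+\theta S_k,\qquad t:=\theta/2+\tau\le1,
\]
where $w$ is a convex combination of the $c_j,c_j'$ with $j<k$. We claim that
$\tau\le\eta$. Suppose that $\tau>0$. Then $z_k+\tau(c_k'-c_k)\in W_k$. Since
$\nabla f(y_k)\perp c_k'-c_k$, Fact~\ref{f:proj} gives
\begin{equation}\label{e:opt}
\innp{\nabla f(z_k),S_k}\ge\tfrac12\innp{\nabla f(z_k),e_k}.
\end{equation}

Only the at most $m$ types $I\ni k$ contribute to the left side. On such a type,
$e_k=0$ and $w=s+d\xi+w'$, where $|w'|\le d$ and $w'$ depends only on earlier signs.
Averaging over $\epsilon_k$ and then over $\xi$, Lemma~\ref{l:dbl}(ii) and (iv)
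give
\[
\E\,\varphi'(w+\theta d\epsilon_k)\,d\epsilon_k
=\tfrac d2\,\E\big(\varphi'(w+\theta d)-\varphi'(w-\theta d)\big)
\lesssim\theta\,\Phi(s,d).
\]
So the left side of \eqref{e:opt} is at most $C_1m\theta+\eta$, where $C_1\ge1$
depends only on $\varphi$.

On a type with $e_k\ne0$ we have $S_k=0$, and $e_k$ is symmetric and independent of
$w$. Its contribution to $\innp{\nabla f(z_k),e_k}$ is therefore nonnegative. For
type $k$, the same two parts of Lemma~\ref{l:dbl} give
$\E\,\varphi'(\xi+t\zeta)\zeta\gtrsim t\,\Phi(0,1)$. Thus
$\innp{\nabla f(z_k),e_k}\ge Lt/C_2-\eta$, where $C_2\ge1$ depends only on
$\varphi$. Take $L:=4C_1C_2m$. Then \eqref{e:opt} yields
$2C_1m\tau\le\frac32\eta$, which proves the claim.

Let $\eta\le1/(8N)$. By induction on the calls, every $v\in V_N$ is a convex
combination
\[
v=\mu_0c_0+\sum_{k\ge1}\theta_kc_k'+\sum_{k\ge1}\tau_kc_k
\quad\text{with}\quad\sum_{k\ge1}\tau_k\le\tfrac18 .
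\]

\emph{Step 3: the gap.} Let $u\in U_N\subseteq\conv\{c_1,\dots,c_N\}$ and
$v\in V_N$. Then
\[
u=c_0+\sum_kA_ke_k,\qquad v=c_0+\sum_kB_ke_k+\sum_k\theta_kS_k,
\]
where $A_k,B_k\in[0,1]$, $A_1=1$, $B_1\le1-\mu_0$ and
$B_k\ge\frac12\sum_{j\ge k}\theta_j$. Put $B_{N+1}:=0$. We show that
\begin{equation}\label{e:gap}
[\D(u,v)]\gtrsim N^{-2/b}m^{-2}.
\end{equation}
If $\mu_0\ge\frac18$, then on type $1$ we have $|u|\le2$ and $|u-v|\ge|\zeta|/8$.
Hence $[\D(u,v)]\gtrsim1$. We may therefore assume that
$\sum_k\theta_k\ge\frac34$.

On type $I$ we have $v=v'+X$, where
\[
v':=s+d\xi+Br\zeta,\qquad B:=B_{\max I+1},\qquad
X:=d\sum_{k\in I}\theta_k\epsilon_k .
\]
Here $|X|\le d$, and $X$ is symmetric and independent of $(u,v')$. For at least one
of the two signs of $X$ we have $|v-u|\ge|X|$. Lemma~\ref{l:dbl}(ii) gives
\begin{equation}\label{e:noise}
\E\D(u,v)\gtrsim\E\,\Phi(v',|X|)\quad\text{on type }I.
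\end{equation}
If some $\theta_k\ge\frac18$, take $I=\{k\}$. Then $d=r$, the right side of
\eqref{e:noise} is $\gtrsim\Phi(s,d)$, and again $[\D(u,v)]\gtrsim1$.

Otherwise, let $k^*$ be the largest index with $\sum_{j>k^*}\theta_j\ge\frac18$.
Then $\sum_{j\le k^*}\theta_j\ge\frac12$. The set $\{1,\dots,k^*\}$ is a disjoint
union of at most $m$ blocks. One of them, say $I$ of size $T$, satisfies
$\sum_{k\in I}\theta_k\ge1/(2m)$, and so
$\sum_{k\in I}\theta_k^2\ge1/(4m^2T)$. For this block $B\ge\frac1{16}$, and hence
$|X|/16\le Br$. Average over $\zeta$ by Lemma~\ref{l:dbl}(iv), and use
\eqref{e:sdr}:
\[
\frac{\E\,\Phi(v',|X|/16)}{\Phi(s,d)}\gtrsim
\frac{\E X^2}{r^2}\cdot\frac{\Phi(s,r)}{\Phi(s,d)}
=\frac{d^2}{r^2}\,T\sum_{k\in I}\theta_k^2\gtrsim\frac{T^{-2/b}}{m^2}.
\]
This proves \eqref{e:gap}. Take $\eta$ small compared with the right side of
\eqref{e:gap}. Since $\D(v,u)\asymp\D(u,v)$, division by \eqref{e:Delta} finishes
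the proof.
\end{proof}

\section{An accelerated Bregman circumcenter method}\label{s:up}
In this section we assume that
\[
\boxed{\ \alpha>0,\quad1<p<a,\quad q>b,\quad\gamma:=\min\{p-1,2/q\},\quad
\varepsilon>0,\quad M=2^m\ge2.\ }
\]
Implied constants may now also depend on $p$, $q$ and $\varepsilon$. We write
$X\lessapprox Y$ if $X\le Cm^CY$ for such a constant $C$. By
Definition~\ref{d:ind} and Lemma~\ref{l:dbl}(ii),
\begin{equation}\label{e:scale}
L^p\Phi(s,r)\lesssim\Phi(t,Lr)\lesssim L^q\Phi(s,r)\qquad(L\ge1,\ |s-t|\le Lr).
\end{equation}
We need two results from probability.

\begin{fact}{\rm\cite[Theorem~1.1]{BDG}}\label{f:bdg}
Let $F:[0,\infty[\,\to[0,\infty[$ be convex, with $F(0)=0$ and $F(2x)\le cF(x)$.
Then every finite sequence $(d_k)$ of real martingale differences satisfies
$\E F(|\sum_kd_k|)\le C\,\E F\big((\sum_kd_k^2)^{1/2}\big)$, where $C$ depends only
on $c$.
\end{fact}

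\begin{fact}\label{f:dens}
Let $\xi_i$ be independent and uniform on $[-1,1]$, and let
$\rho_0:=(\sum_iw_i^2)^{1/2}>0$. Then
$\Prob(\sum_iw_i\xi_i\ge x)\le e^{-x^2/(2\rho_0^2)}$ for $x\ge0$, and the density
of $\sum_iw_i\xi_i$ is at most $(2/\rho_0)e^{-x^2/(8\rho_0^2)}$.
\end{fact}
\begin{proof}
The first bound is Hoeffding's inequality. The density is even and nonincreasing on
$[0,\infty[$, so the tail bound at $|x|/2$ gives the second bound for
$|x|\ge\rho_0$. For $|x|\le\rho_0$, use Ball's theorem \cite{Ba} that hyperplane
sections of the unit cube have volume at most $\sqrt2$. It bounds the density by
$1/(\sqrt2\rho_0)$.
\end{proof}

\subsection*{An inequality for one coordinate}
A \emph{path} consists of real numbers $u_0$ and $(u_k,v_k)_{k=1}^M$. Put
$d_k:=u_k-v_k$ and $\sigma:=(\sum_kd_k^2)^{1/2}$, and let $R$ be the diameter of the
set of all $u_k$ and $v_k$, including $u_0$. Let $\mathcal B$ be the family of blocks
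in $\{1,\dots,M\}$ with at least two elements. For $I\in\mathcal B$, let $I^-,I^+$
be its left and right halves, and put $h_I:=\mathbf1_{I^-}-\mathbf1_{I^+}$. The
\emph{energy} of the path is
\begin{equation}\label{e:A}
A:=\D(u_1,u_0)+\sum_{k=1}^M\D(v_k,u_k)
+\sum_{I\in\mathcal B}\D(u_{\min I^+},u_{\min I}).
\end{equation}
The plain average of the $u_k$ may fall at a point of very high curvature, so we
randomize the weights. Let $(\xi_I)_{I\in\mathcal B}$ be independent and uniform on
$[-1,1]$, and put
\[
\lambda_k:=\frac1M\Big(1+\frac1m\sum_{I\in\mathcal B}\xi_Ih_I(k)\Big),\qquad
Z:=\sum_{k=1}^M\lambda_ku_k,\qquad
H:=\E_\xi\D\Big(\sum_{k=1}^M\lambda_kv_k,\,Z\Big).
\]
Note that $0\le\lambda_k\le2/M$ and $\sum_k\lambda_k=1$.

\begin{lemma}\label{l:path}
Every path satisfies the following.
\begin{enumerate}
\item $\Phi(s,R)\lessapprox A$ for every $s$ in the convex hull of the path.
\item $\E_\xi\Phi(Z,\sigma/M)\lessapprox M^{-1-\gamma}A$.
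\end{enumerate}
\end{lemma}
\begin{proof}
(i): Every point of the path is joined to $u_0$ by at most $m+2$ of the steps
occurring in \eqref{e:A}. Some step therefore has length at least $R/(2m+4)$. Apply
\eqref{e:scale} and Lemma~\ref{l:dbl}(ii).

(ii): We may assume that $\sigma>0$. Let $u_I$ be the mean of $u_k$ over $I$, let
$\bar u$ be the mean over $\{1,\dots,M\}$, and put
$\hat u_I:=(u_{I^-}-u_{I^+})/2$. Then
\[
u_k-\bar u=\sum_{I\ni k}\hat u_Ih_I(k),\qquad
Z=\bar u+\frac1{mM}\sum_{I\in\mathcal B}|I|\hat u_I\,\xi_I .
\]
The chaining argument of (i), applied inside $I$, shows that
$\Phi(u_I,|\hat u_I|)\lessapprox\D(u_{\min J^+},u_{\min J})$ for some
$J\in\mathcal B$ with $J\subseteq I$. Each $J$ lies in at most $m$ blocks of
$\mathcal B$, so
\begin{equation}\label{e:haar}
\sum_{I\in\mathcal B}\Phi(u_I,|\hat u_I|)\lessapprox A .
\end{equation}
Put
\[
\rho_0:=\frac1{mM}\Big(\sum_I|I|^2\hat u_I^2\Big)^{1/2},\qquad
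\rho:=\max\{\rho_0,\sigma/M\},\qquad W:=\Phi(\bar u,\rho).
\]
Since $|\hat u_I|\le R/2$ and $\sum_I|I|^2\le2M^2$, we have $\rho\le R$. Hence
$W\lessapprox A$. Note also that $|I||\hat u_I|\le mM\rho$.

We first claim that
\begin{equation}\label{e:smooth}
\E_\xi\Phi(Z,\sigma/M)\lesssim W\sigma^2/(M\rho)^2 .
\end{equation}
If $\rho=\sigma/M$, this follows from
$\Phi(Z,\rho)\lesssim(1+|Z-\bar u|/\rho)^qW$ and the tail bound in
Fact~\ref{f:dens}. If $\rho=\rho_0$, the density bound and Lemma~\ref{l:dbl}(iv)
show that the left side is
\[
\lesssim\sum_{j\ge1}e^{-(j-1)^2/8}\,j\Big(\frac{\sigma}{Mj\rho}\Big)^2
\Phi(\bar u,j\rho)\lesssim\frac{W\sigma^2}{(M\rho)^2}.
\]

Next we claim that
\begin{equation}\label{e:mom}
W\sum_{k=1}^M\max\{1,|u_k-\bar u|/\rho\}^{p+1}\lessapprox MA .
\end{equation}
Assign to each $k$ a block $I\ni k$ of $\mathcal B$ for which $|\hat u_I|$ is
largest. Then both $|u_k-\bar u|$ and $|u_I-\bar u|$ are at most $m|\hat u_I|$. The
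indices whose block has $|\hat u_I|\le\rho$ contribute $\lessapprox MW$ in total. By
\eqref{e:scale}, the indices assigned to a given block with $|\hat u_I|>\rho$
contribute
\[
\lessapprox W|I|(|\hat u_I|/\rho)^{p+1}\le mMW(|\hat u_I|/\rho)^p
\lessapprox M\Phi(\bar u,|\hat u_I|)\lessapprox M\Phi(u_I,|\hat u_I|).
\]
Now \eqref{e:haar} gives \eqref{e:mom}.

Put $r_k:=\max\{\rho,|u_k-\bar u|,|d_k|\}$ and $t_k:=r_k/\rho\in[1,mM]$. The
thresholds $\eta_k:=(t_k/(2mM))^{1/q}<1$ satisfy
\begin{equation}\label{e:thr}
\eta_k^2\,t_k^{1-p}\le\big(t_k/(2mM)\big)^\gamma t_k^{-\gamma}\le M^{-\gamma}.
\end{equation}
If $|d_k|\le\eta_kr_k$, then $t_k=\max\{1,|u_k-\bar u|/\rho\}$, and \eqref{e:thr}
gives $W(d_k/\rho)^2\le M^{-\gamma}Wt_k^{p+1}$. If $|d_k|>\eta_kr_k$, then
\eqref{e:scale} gives
\[
\D(v_k,u_k)\gtrsim(|d_k|/r_k)^q\,\Phi(\bar u,r_k)
\gtrsim\eta_k^{q-2}\,t_k^{p-2}\,W(d_k/\rho)^2 .
\]
Here $\eta_k^{2-q}t_k^{2-p}=2mM\eta_k^2t_k^{1-p}\le2mM^{1-\gamma}$, so
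$W(d_k/\rho)^2\lessapprox M^{1-\gamma}\D(v_k,u_k)$. Summing both cases and using
\eqref{e:mom}, we obtain $W\sigma^2/\rho^2\lessapprox M^{1-\gamma}A$. Together with
\eqref{e:smooth}, this proves (ii).
\end{proof}

\begin{lemma}\label{l:mg}
There is a constant $C_0$ with the following property. Put
$\kappa_M:=C_0M^{-1-\gamma+(q+1)\varepsilon}$. Consider a random path with finitely
many outcomes and deterministic $u_0$, such that
$\E\big(d_k\mid(u_j,v_j)_{j<k}\big)=0$ for every $k$. Then $\E H\le\kappa_M\,\E A$.
\end{lemma}
\begin{proof}
Put $\Lambda:=M^\varepsilon$ and $\Phi_0:=\Phi(u_0,\cdot)$. Fix $\xi$, and let
$w:=\sum_kM\lambda_kd_k$. The integrand defining $H$ is at most $\Phi(Z,|w|/M)$.
Since $|Z-u_0|\le R$, \eqref{e:scale} gives
\begin{equation}\label{e:split}
\Phi(Z,|w|/M)\lesssim\Lambda^q\Phi(Z,\sigma/M)
+M^{-p}\big(\Phi_0(|w|)\mathbf1_{|w|>\Lambda\sigma}+\Phi_0(R)\big).
\end{equation}
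We claim that, uniformly in $\xi$,
\begin{equation}\label{e:bad}
\E\,\Phi_0(|w|)\mathbf1_{|w|>\Lambda\sigma}\lesssim\E\,\Phi_0(R).
\end{equation}
Let $\beta:=q+q/(2\varepsilon)$. Put $F(x):=x^\beta$ for $x\le1$ and
$F(x):=1+\beta(x-1)$ for $x\ge1$. Then $F$ satisfies the hypotheses of
Fact~\ref{f:bdg}, and $\min\{1,x\}^\beta\le F(x)\le x^\beta$. Moreover,
\begin{equation}\label{e:geo}
\sum_{j\in\mathbb Z}\Phi_0(2^j)F(2^{-j}r)\lesssim\Phi_0(r)\qquad(r\ge0).
\end{equation}
Indeed, the terms are $\lesssim(2^j/r)^{p-1}\Phi_0(r)$ for $2^j\le r$, and
$\lesssim(r/2^j)^{\beta-q}\Phi_0(r)$ for $2^j>r$.

Let $E_j:=\{|w|>\Lambda\sigma,\ 2^j<|w|\le2^{j+1}\}$. Stop the sum defining $w$ at
the first $k$, if any, with $(\sum_{i\le k}d_i^2)^{1/2}\ge2^{j+1}/\Lambda$. On
$E_j$ the stopped sum equals $w$. Since $M\lambda_k\le2$ and $|d_k|\le R$, its square
function is everywhere at most $2\min\{\sigma,2^{j+1}/\Lambda\}+2R$. By Markov's
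inequality and Fact~\ref{f:bdg},
\[
\Prob(E_j)\lesssim\E F\big(\min\{2^{-j}\sigma,2/\Lambda\}\big)+\E F(2^{-j}R)
\lesssim\Lambda^{-\beta}\,\E F(2^{-j}\Lambda\sigma)+\E F(2^{-j}R).
\]
Multiply by $\Phi_0(2^{j+1})$ and sum, using \eqref{e:geo}. The left side of
\eqref{e:bad} is then
$\lesssim\Lambda^{-\beta}\E\,\Phi_0(\Lambda\sigma)+\E\,\Phi_0(R)$. Since
$\sigma\le\sqrt MR$ and $\Lambda^{q-\beta}M^{q/2}=1$, \eqref{e:bad} follows.

Finally, integrate \eqref{e:split} over the path and $\xi$, and apply
\eqref{e:bad} and Lemma~\ref{l:path}. As $p\ge1+\gamma$, we get
$\E H\lessapprox M^{-1-\gamma+q\varepsilon}\,\E A$. The remaining factor
$M^\varepsilon$ absorbs the powers of $m$.
\end{proof}

The next step is Burkholder's method; compare \cite{BN}. We include its short proof.

\begin{lemma}\label{l:dual}
There are real functions $g_k$ of $\big(u_0,(u_j,v_j)_{1\le j<k}\big)$ such that
every path satisfies
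\[
H\le\kappa_M\Big(A+\sum_{k=1}^Mg_kd_k\Big).
\]
\end{lemma}
\begin{proof}
For an initial segment $\omega$ of length $k$, let $G_k(\omega)$ be the supremum of
$\E(H/\kappa_M-A)$ over all random continuations that have finitely many outcomes
and conditionally centered differences $d_j$. Continuing with $d_j=0$ shows that
$G_k>-\infty$. Also $G_M=H/\kappa_M-A$, and $G_0\le0$ by Lemma~\ref{l:mg}.
Concatenating continuations gives
\begin{equation}\label{e:dp}
\E\,G_k(\omega,z)\le G_{k-1}(\omega)
\end{equation}
for every finitely supported random pair $z=(u,v)$ with $\E(u-v)=0$. Taking $(u,v)$
and $(v,u)$ with equal probabilities, we see by induction that every $G_k$ is finite.

Fix $\omega$, and put $\phi(z):=G_k(\omega,z)-G_{k-1}(\omega)$ and $d(z):=u-v$.
One-point and two-point laws in \eqref{e:dp} show that $\phi(z)\le0$ if $d(z)=0$,
and that $\phi(z)/d(z)\le\phi(z')/d(z')$ if $d(z)>0>d(z')$. Hence
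$g_k(\omega):=\sup_{d(z)>0}\phi(z)/d(z)$ is finite, and
$\phi(z)\le g_k(\omega)d(z)$ for all $z$. Sum over $k$.
\end{proof}

\subsection*{The method and its rate}
Let $C_3$ be the constant in \eqref{e:energy} below; it depends only on $\varphi$.
Put $Q_0:=\R^n$. For $k=1,\dots,M$, perform the following steps.
\begin{enumerate}
\item Apply $g_k$ to each coordinate of $\big(x_0,(u_j,v_j)_{1\le j<k}\big)$, and
divide the resulting vector by $C_3m$. Call the result $y_k$.
\item Make the two calls
\[
u_k:=\Pro_U\nabla f^*\big(\nabla f(x_{k-1})-y_k\big),\qquad
v_k:=\Pro_V\nabla f^*\big(\nabla f(x_{k-1})+y_k\big).
\]
\item Let $Q_k$ be the set of $x\in Q_{k-1}$ such that
\begin{equation}\label{e:cuts}
\innp{\nabla f(x_{k-1})-y_k-\nabla f(u_k),x-u_k}\le0,\quad
\innp{\nabla f(x_{k-1})+y_k-\nabla f(v_k),x-v_k}\le0,
\end{equation}
and put $x_k:=\Pro_{Q_k}x_0$.
\end{enumerate}
Return $(u,v)=(\sum_k\lambda_ku_k,\sum_k\lambda_kv_k)\in U\times V$, where the
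probability vector $\lambda$ minimizes $\D(v,u)$. The queries are well defined by
Lemma~\ref{l:dbl}(i), and $Q_k\supseteq U\cap V$ by Fact~\ref{f:proj}. Step (iii)
needs no call.

\begin{theorem}\label{t:up}
Suppose that $\alpha>0$. On every instance, this method makes $2M$ calls and has gap
at most $3C_3m\kappa_M\Delta$. Consequently, $\Rc_N=O(N^{-\vartheta})$ for every
$\vartheta<\min\{a,1+2/b\}$.
\end{theorem}
\begin{proof}
Put $\pi_k:=\D(x_k,x_0)$ and $\delta_k:=\D(u_k,x_{k-1})+\D(v_k,x_{k-1})$. The sets
$Q_k$ decrease and contain $U\cap V$. Hence, by Fact~\ref{f:proj},
\begin{equation}\label{e:pi}
0=\pi_0\le\dots\le\pi_M\le\Delta,\qquad\D(x_k,x_j)\le\pi_k-\pi_j\quad(j\le k).
\end{equation}
Use the identity
$\D(x,x_{k-1})-\D(x,w)-\D(w,x_{k-1})=\innp{\nabla f(w)-\nabla f(x_{k-1}),x-w}$ with
$x=x_k$ and $w\in\{u_k,v_k\}$. Adding the two cases and applying \eqref{e:cuts}, we
get $\delta_k+\innp{y_k,u_k-v_k}\le2\D(x_k,x_{k-1})$. Therefore
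\begin{equation}\label{e:budget}
\sum_{k=1}^M\big(\delta_k+\innp{y_k,u_k-v_k}\big)\le2\Delta .
\end{equation}

Let $A_i$ and $H_i$ be the values of $A$ and $H$ for the path formed by the $i$th
coordinates, with $u_0:=x_0$. By Lemma~\ref{l:dbl}(ii), (iii) and \eqref{e:pi}, we
have $\D(v_k,u_k)\lesssim\delta_k$, and
$\D(u_k,u_j)\lesssim\delta_j+\delta_k+\pi_{k-1}-\pi_{j-1}$ for $1\le j<k$. Blocks of
a given size are disjoint, and there are $m$ sizes. Hence, whatever the vectors
$y_k$ are,
\begin{equation}\label{e:energy}
\sum_iA_i\le C_3m\Big(\Delta+\sum_k\delta_k\Big).
\end{equation}
A minimum over $\lambda$ is at most an average over $\lambda$. So
Lemma~\ref{l:dual}, \eqref{e:energy} and \eqref{e:budget} give
\[
\D(v,u)\le\sum_iH_i\le
C_3m\kappa_M\Big(\Delta+\sum_k\delta_k+\sum_k\innp{y_k,u_k-v_k}\Big)
\le3C_3m\kappa_M\Delta .
\]
For the last assertion, let $M$ be the largest power of two with $2M\le N$, and
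choose $p$ close to $a$, $q$ close to $b$, and $\varepsilon$ small.
\end{proof}

\subsection*{The iterates as Bregman circumcenters}
For a finite set $\mathcal S$, let $\overleftarrow E_f(\mathcal S)$ be the set of
$x$ for which $\D(x,\cdot)$ is constant on $\mathcal S$. We use the circumcenter
operator of \cite[Proposition~5.3]{OW},
\[
CC(\mathcal S):=\nabla f^*\big(\aff\nabla f(\mathcal S)\big)\cap
\overleftarrow E_f(\mathcal S).
\]
By that proposition, it is the image under $\nabla f^*$ of the forward Bregman
circumcenter of $\nabla f(\mathcal S)$ with respect to $f^*$.

\begin{proposition}\label{p:cc}
Let $H_j=\{x:\innp{\nu_j,x}=\beta_j\}$, $1\le j\le l$, be the hyperplanes of the
nontrivial constraints of $Q_k$ that are active at $x_k$. Then
$\{x_k\}=CC(\{q_0,\dots,q_l\})$ for some point $q_0$ and its mirror images $q_j$ in
the $H_j$. Here mirror image means that $\nabla f(q_j)-\nabla f(q_0)\in\R\nu_j$ and
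$\overleftarrow E_f(\{q_0,q_j\})=H_j$.
\end{proposition}
\begin{proof}
Let $G:=\nabla f(x_0)+\operatorname{span}\{\nu_1,\dots,\nu_l\}$. By the multiplier
rule and Fact~\ref{f:proj}, $\nabla f^*(G)\cap\bigcap_jH_j=\{x_k\}$. The closed set
$\{y\in G:\nabla f^*(y)\in H_j\}$ meets each line of direction $\nu_j$ at most once,
so it is nowhere dense in $G$. Choose $y\in G$ outside these sets, and put
$q_0:=\nabla f^*(y)$.

The function $t\mapsto f^*(y+t\nu_j)-f^*(y)-t\beta_j$ is strictly convex and
coercive. It vanishes at $0$ with nonzero derivative, so it has exactly one other
zero $t_j$. Put $q_j:=\nabla f^*(y+t_j\nu_j)$. Then
$\D(x,q_j)-\D(x,q_0)=t_j(\beta_j-\innp{\nu_j,x})$, and the points
$\nabla f(q_0),\dots,\nabla f(q_l)$ affinely span $G$. The result follows.
\end{proof}

\section{A comparison of Euclidean and Bregman acceleration}\label{s:comp}

Theorems~\ref{t:zero}, \ref{t:a}, \ref{t:b} and~\ref{t:up} combine as follows.

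\begin{corollary}\label{c:main}
In the model of Definition~\ref{d:model}, the following hold.
\begin{enumerate}
\item If $\alpha=0$, and in particular if $\dom\varphi\ne\R$ or
$\dom\varphi^*\ne\R$, then $\Ra_N=\Rc_N=1/N$.
\item If $\alpha>0$, then $\Rc_N=N^{-\min\{a,1+2/b\}+o(1)}$, and
$1+\alpha\le\min\{a,1+2/b\}\le2$.
\item If $\alpha>0$ and $a\le1+2/b$, then also $\Ra_N=N^{-a+o(1)}$.
\end{enumerate}
\end{corollary}

The exponents do not depend on the requirement that the output be feasible.

\begin{corollary}\label{c:res}
Suppose that a method returns a single point $x\in\inte\dom f$ and is judged by the
residual $\D(\Pro_Ux,x)+\D(\Pro_Vx,x)$. Let $\widetilde\Rc_N$ be the resulting
analogue of $\Rc_N$. If $\alpha=0$, then
$\frac1{13(N+2)}\le\widetilde\Rc_N\le\frac1N$. If $\alpha>0$, then
$\Rc_{N+2}\lesssim\widetilde\Rc_N\le\Rc_N$. The same bounds hold for affine
instances.
\end{corollary}
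\begin{proof}
One member of a pair with finite gap has residual at most that gap. This gives the
upper bounds. Conversely, two further calls produce $u=\Pro_Ux$ and $v=\Pro_Vx$. If
$\alpha>0$, apply Lemma~\ref{l:dbl}(iii). If $\alpha=0$, note that the residual is
at least $f(u)+f(v)-2f(\frac{u+v}2)=\sum_iJ_\varphi(u_i,v_i)$ with
$\theta=\frac12$. For this $\theta$ and $N+2$ calls, the right side of
\eqref{e:kappa} exceeds $1/(13(N+2))$.
\end{proof}

\begin{example}
For $\varphi(t)=|t|^p/p$ with $p>1$, one has
$\D(t,s)\asymp(t-s)^2(|s|+|t|)^{p-2}$. Hence $\alpha>0$, $a=\min\{p,2\}$ and
$b=\max\{p,2\}$. For $\varphi(t)=t^4/4+t^2/2$, one has
$\D(t,s)\asymp(t-s)^2(1+s^2+t^2)$, so $\alpha>0$, $a=2$ and $b=4$. The four
nonquadratic functions of \cite[Fact~2.8]{OW} have $\dom\varphi\ne\R$.
Corollary~\ref{c:main} gives the following table.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
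\hline
$\varphi(t)$ & $\Rc_N$\\ \hline
$t^2/2$ & $N^{-2+o(1)}$\\
$|t|^p/p$, $1<p\le2$ & $N^{-p+o(1)}$\\
$|t|^p/p$, $p\ge2$ & $N^{-1-2/p+o(1)}$\\
$t^4/4+t^2/2$ & $N^{-3/2+o(1)}$\\
negative, Fermi--Dirac and Burg entropies, and $-\sqrt t$ & exactly $1/N$\\ \hline
\end{tabular}
\end{center}
Thus every exponent in $[1,2]$ occurs. The Euclidean exponent $2$ occurs exactly
when $\alpha>0$ and $a=b=2$.
\end{example}

\section{Conclusions}\label{s:end}
For two closed convex sets and $f=\sum_i\varphi(x_i)$, we have found the optimal
dimension-free exponent of deterministic methods based on backward Bregman
projections. It is $1$ when $\alpha=0$, and then alternating projections are exactly
optimal. Otherwise it is $\min\{a,1+2/b\}$, and a method based on Bregman
circumcenters attains it. The lower bounds do not exclude gains in a fixed dimension
or in the local linear rate on a fixed instance.

Several questions remain open. When $a>1+2/b$, we know only that the exponent for
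affine subspaces lies between these two numbers. The perturbations $y_k$ come from a
dynamic program, and an explicit choice would be needed in practice. Randomized
methods and nonseparable Legendre functions are not covered.

\begin{thebibliography}{99}\small
\bibitem{AO} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization
cannot be accelerated. arXiv:2607.27476, 2026.
\bibitem{Ba} K.~Ball. Cube slicing in $\R^n$. \emph{Proc. Amer. Math. Soc.},
97:465--473, 1986.
\bibitem{BBT} H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond
Lipschitz gradient continuity: first-order methods revisited and applications.
\emph{Math. Oper. Res.}, 42:330--348, 2017.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. Construction of best Bregman
approximations in reflexive Banach spaces. \emph{Proc. Amer. Math. Soc.},
131:3757--3766, 2003.
\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl.
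Math.}, 3:1--8, 1981.
\bibitem{BBS} R.~Behling, J.~Y. Bello~Cruz, and L.-R. Santos. Circumcentering the
Douglas--Rachford method. \emph{Numer. Algorithms}, 78:759--776, 2018.
\bibitem{BN} M.~Beiglb\"ock and M.~Nutz. Martingale inequalities and deterministic
counterparts. \emph{Electron. J. Probab.}, 19, 2014.
\bibitem{Br} L.~M. Bregman. The relaxation method of finding the common point of
convex sets and its application to the solution of problems in convex programming.
\emph{USSR Comput. Math. Math. Phys.}, 7:200--217, 1967.
\bibitem{BDG} D.~L. Burkholder, B.~J. Davis, and R.~F. Gundy. Integral inequalities
for convex functions of operators on martingales. In \emph{Proc. Sixth Berkeley
Symp. Math. Statist. Probab.}, volume~2, pages 223--240, 1972.
\bibitem{DTAB} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal
complexity and certification of Bregman first-order methods. \emph{Math. Program.},
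194:41--83, 2022.
\bibitem{FM} L.~Forzani and D.~Maldonado. On geometric characterizations for
Monge--Amp\`ere doubling measures. \emph{J. Math. Anal. Appl.}, 275:721--732, 2002.
\bibitem{FRS} D.~J. Foster, A.~Rakhlin, and K.~Sridharan. Online learning: sufficient
statistics and the Burkholder method. In \emph{Conference on Learning Theory}, 2018.
\bibitem{HRX} F.~Hanzely, P.~Richt\'arik, and L.~Xiao. Accelerated Bregman proximal
gradient methods for relatively smooth convex optimization. \emph{Comput. Optim.
Appl.}, 79:405--440, 2021.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.
\bibitem{NG} M.~Nilsson and P.~Giselsson. The symmetry coefficient of positively
homogeneous functions. arXiv:2504.18296, 2025.
\bibitem{O} H.~Ouyang. Bregman circumcenters: monotonicity and forward weak
convergence. arXiv:2105.02308, 2021.
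\bibitem{OW} H.~Ouyang and X.~Wang. Bregman circumcenters: basic theory.
arXiv:2104.03234, 2021.
\bibitem{P} G.~Peyr\'e. Robust sublinear convergence rates for iterative Bregman
projections. arXiv:2602.01372, 2026.
\bibitem{X} \emph{An exchange law and the cost of unknown angles for
Douglas--Rachford projection oracles}. Preprint, arXiv:2612.48343.
\end{thebibliography}
\end{document}
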